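\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm, cite}

\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the Capacity Loss of Fixed QAM Constellations Under Square-Law Detection at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square-law detection is known to lose at most one bit per dimension relative to coherent detection. The order of this loss at high signal-to-noise ratio (SNR) is determined for long waveforms whose Nyquist samples lie in a fixed square QAM constellation. With in-band white Gaussian noise ahead of the detector, the gap between the constellation-constrained capacities is $\exp(-\Theta(\log^2\mathrm{SNR}))$. Over all input distributions and all channels with in-band output and mean-square distortion at most $1/\mathrm{SNR}$, the largest loss of mutual information is $\Theta(1/\log^2\mathrm{SNR})$. Both upper bounds hold for every fixed finite constellation that excludes the origin.
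\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{receiver} that uses square-law detection (SLD) observes the intensity of a complex waveform and has no direct access to its phase. Reflecting a zero of a trigonometric polynomial across the real axis leaves the intensity unchanged, and this is essentially the only ambiguity~\cite{walther}. By counting such reflections, Mecozzi and Shtaif~\cite{mecozzi} showed that SLD of bandlimited signals loses at most one bit per dimension relative to coherent detection with the same modulation format. Tasbihi and Kschischang~\cite{tasbihi} obtained the same bound for time-limited signals, represented by truncated Fourier series.

For unrestricted formats the bound cannot be lowered, since the message may be carried by the reflections themselves, as in~\cite{walk}. Most transmitters, however, send symbols from a fixed constellation. Achievable rates for such transmitters have been computed numerically in several models~\cite{tukey,plabst,prinz,amp}, and phase ambiguities of quadrature amplitude modulation (QAM) with sinc pulses are reported in~\cite{plabst}. Exact ambiguities have also been counted for polynomials with coefficients in $\{0,1\}$~\cite{lemke}, but an exact count does not apply once noise is present. To our knowledge, for QAM at a fixed noise level and large dimension, no bound on the loss that vanishes with the noise has been proved.

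This paper determines how far the one-bit bound can be improved for a fixed square QAM constellation with (periodic) sinc pulses. Let $\sigma^2$ be the noise power per dimension, and let the dimension grow before $\sigma\to0$. In white Gaussian noise, the constellation-constrained capacities satisfy
\begin{equation}
e^{-C\log^2(1/\sigma)}\leq C_{\rm coh}-C_{\rm sld}\leq e^{-c\log^2(1/\sigma)},
\label{eq:main}
\end{equation}
where $c,C>0$ depend on the constellation. Thus the gap vanishes faster than any power of $\sigma$. On the other hand, no input distribution lets SLD approach the entropy of the constellation at the coherent speed $e^{-\Theta(1/\sigma^2)}$. If the channel is treated as a black box, as in~\cite{tasbihi}, with mean-square distortion at most $\sigma^2$, then the largest loss over all channels and input distributions has order $1/\log^2(1/\sigma)$. The two upper bounds hold for every finite constellation that excludes the origin.

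Both results have the same cause. Two symbol sequences with a common past and nearly equal intensities can separate only after about $\log^2(1/\sigma)$ consecutive symbols on one line through the origin. Conversely, a suitable block placed between two such runs can be conjugated by reflecting nearby zeros, at the price of a small change in the noise.

The squared logarithm is related to a theorem of Borwein, Erd\'elyi and K\'os~\cite{bek}: the least supremum on $[0,1]$ of a nonzero polynomial of degree at most $L$ with coefficients in $\{0,\pm1\}$ is $e^{-\Theta(\sqrt L)}$. We borrow two devices from that subject, namely Chebyshev test polynomials and a pigeonhole construction. The comparison of sequences with a common past is suggested by the asymptotic pairs of ergodic theory~\cite{bhr}.

Sec.~\ref{sec:setup} describes the model. Sec.~\ref{sec:past} shows where ambiguities can begin, and Sec.~\ref{sec:blaschke} constructs them. The capacity bounds are stated and proved in Sec.~\ref{sec:capacity}, and Sec.~\ref{sec:discussion} discusses their scope.

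Logarithms are natural and information is in nats. The conjugate of $z$ is $z^*$, and $g^\#(t)\triangleq g(t^*)^*$. A prime denotes a derivative. The letters $c$ and $C$ denote positive constants that depend only on the constellation and may change from line to line. The same dependence is allowed in $O(\cdot)$. Numbered constants keep their values.

\section{Problem Setup}
\label{sec:setup}

We use the truncated model of~\cite{tasbihi}, with time scaled so that the symbol period is one. Let $n=2m+1$, and let $V_m$ be the complex span of $\{e^{i2\pi\nu t/n}:|\nu|\leq m\}$. Signals are elements of $V_m$ restricted to $[0,n)$, and we identify them with their entire $n$-periodic extensions.

A waveform $g\in V_m$ is determined by its samples $g_k\triangleq g(k)$ through
\[
g(t)=\sum_{k=-m}^{m}g_k\,\psi(t-k),\qquad \psi(t)\triangleq\frac{\sin\pi t}{n\sin(\pi t/n)}.
\]
This identifies $V_m$ with $\mathbb{C}^n$. Put $\|g\|^2\triangleq\sum_{k=0}^{n-1}|g_k|^2=\int_0^n|g(t)|^2dt$. Parseval's identity gives
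\begin{equation}
\|g'\|\leq\pi\|g\|,\qquad \int_0^n|g(t+ih)|^2dt\leq e^{2\pi|h|}\|g\|^2\quad(h\in\mathbb{R}).
\label{eq:parseval}
\end{equation}

Let $\chi(u)\triangleq(\pi/n)/\sin(\pi u/n)$ and $\kappa(u)\triangleq(\pi/n)\cot(\pi u/n)$. Then
\begin{equation}
\kappa'=-\chi^2,\qquad \chi'=-\chi\kappa,\qquad
|\chi(u)|+|\kappa(u)|\leq\frac{C}{\operatorname{dist}(u,n\mathbb{Z})}\quad(|\Im u|\leq n).
\label{eq:kernels}
\end{equation}
Since $\chi(u)=\sum_{l\in\mathbb{Z}}(-1)^l/(u-ln)$ and $n$ is odd, we have
\begin{equation}
F_g(t)\triangleq\frac{\pi g(t)}{\sin\pi t}=\sum_{k=-m}^{m}(-1)^kg_k\,\chi(t-k)=\sum_{k\in\mathbb{Z}}\frac{(-1)^kg_k}{t-k},
\label{eq:F}
\end{equation}
where the last series is summed symmetrically.

A \emph{constellation} is a finite set $\A\subset\mathbb{C}\setminus\{0\}$ with at least two points. It is a \emph{square QAM} if $\A=\{a+ib:a,b\in\mathcal{B}\}$, where $\mathcal{B}=\{\pm1,\pm3,\ldots,\pm(2r-1)\}$ for some $r\geq1$. The transmitted waveform $x\in V_m$ has all its samples in $\A$; we write $x\in\A^n$. The coherent receiver observes $y=x+w\in V_m$, and the SLD receiver observes $s(t)=|y(t)|^2$ for $0\leq t<n$.

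In the \emph{Gaussian channel}, the samples of $w$ are independent circularly symmetric Gaussian variables of variance $\sigma^2$, independent of $x$. Its capacities per dimension are
\[
C_{\rm coh}\triangleq\frac1n\max I(x;y),\qquad C_{\rm sld}\triangleq\frac1n\max I(x;s),
\]
where the maxima are over all distributions on $\A^n$. For general channels we consider the worst-case loss
\[
\mathcal{L}(\sigma)\triangleq\limsup_{m\to\infty}\ \sup\ \frac{I(x;y)-I(x;s)}{n}.
\]
Here the supremum is over all joint distributions of $(x,y)$ on $\A^n\times V_m$ with $\E\|y-x\|^2\leq n\sigma^2$.

\section{On Waveforms With a Common Past}
\label{sec:past}

The first theorem says that, in a gap of length $2r$ that ends at a sample of fixed size, $F_g$ cannot be much smaller than $e^{-C\sqrt r}$ at many separated points.

\begin{theorem}
\label{thm:gap}
For every $M\geq1$ and $\delta>0$ there is an $\alpha>0$ with the following property. Let $\tau\in\mathbb{R}$, $r\geq1/2$ and $0<\theta\leq1$, and let $K\geq\alpha\sqrt r$ be an integer. Let $g\in V_m$ satisfy $|g_k|\leq M$ for all $k$, and $g_k=0$ whenever $|k-\tau|<r$. Suppose that $|F_g|\leq(\theta/6)^K$ at $K$ points of $[\tau-r/10,\tau+r/10]$ whose mutual distances are at least $\theta r/K$. Then
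\begin{enumerate}
\item[(a)] $|F_g(t)|\leq9M2^{-K}$ for all complex $t$ with $|t-\tau|\leq r/10$;
\item[(b)] $|g_{k_0}|<\delta$ for every integer $k_0$ with $|k_0-\tau|=r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $F=F_g$, which is analytic for $|t-\tau|<r$. For $|\zeta-\tau|=r/2$, (\ref{eq:F}) gives
\[
|F(\zeta)-F(\tau)|\leq Mr\sum_{|k-\tau|\geq r}|k-\tau|^{-2}\leq6M.
\]
Let $t_1<\cdots<t_K$ be the given points, and let $\Pi$ be the polynomial of degree less than $K$ that interpolates $F$ at them. For $|t-\tau|\leq r/10$, Hermite's formula gives
\[
|F(t)-\Pi(t)|=\left|\frac1{2\pi i}\oint_{|\zeta-\tau|=r/2}\frac{F(\zeta)-F(\tau)}{\zeta-t}\prod_{j=1}^K\frac{t-t_j}{\zeta-t_j}\,d\zeta\right|\leq8M2^{-K},
\]
and Lagrange's formula gives
\[
|\Pi(t)|\leq\left(\frac\theta6\right)^K\sum_{j=1}^K\frac{(K/5\theta)^{K-1}}{(j-1)!\,(K-j)!}\leq\left(\frac\theta6\right)^K\left(\frac3\theta\right)^K=2^{-K}.
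\]
This proves (a).

For $|k-\tau|\geq r$, put $\xi_k=(k_0-\tau)/(k-\tau)\in[-1,1]$. For $j\geq2$, the Taylor coefficient of $F$ of order $j-1$ at $\tau$ is $-\sum_k(-1)^kg_k(k-\tau)^{-j}$. By (a) and Cauchy's estimate,
\begin{equation}
\Big|\sum_k(-1)^kg_k\,\xi_k^j\Big|\leq10^{j-1}r\cdot9M2^{-K}.
\label{eq:moments}
\end{equation}
Let $\mathsf{T}_q$ be the Chebyshev polynomial of degree $q\geq1$, and let
\[
P(\xi)=\xi^2\left(\frac{1-\mathsf{T}_q(\xi)}{q^2(1-\xi)}\right)^2.
\]
This polynomial has degree $2q$, is divisible by $\xi^2$, and satisfies $P(1)=1$. Its coefficients have magnitude at most $C^q$, with $C$ absolute. For $k\neq k_0$ we have $|\xi_k/(1-\xi_k)|=r/|k-k_0|$, so $|P(\xi_k)|\leq4r^2q^{-4}(k-k_0)^{-2}$. We bound $\sum_k(-1)^kg_kP(\xi_k)$ by (\ref{eq:moments}) and isolate the term $k=k_0$, obtaining
\[
|g_{k_0}|\leq14Mr^2q^{-4}+C^qMr2^{-K}.
\]
For $q=\lceil(28M/\delta)^{1/4}\sqrt r\rceil$, the first term is at most $\delta/2$. The second is less than $\delta/2$ for all $r\geq1/2$ and $K\geq\alpha\sqrt r$, once $\alpha$ is large enough.
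\end{proof}

Given a positive integer $L$, we say that $x\in\A^n$ has a \emph{turn} at $k$ if $x_{k-L},\ldots,x_{k-1}$ lie on a line through the origin that does not contain $x_k$. The next theorem shows that an ambiguity can begin only at a turn.

\begin{theorem}
\label{thm:turn}
There is a constant $C_1$ such that the following holds for all sufficiently large $L$, uniformly in $n$. Let $x,\tilde x\in\A^n$ satisfy $x_k=\tilde x_k$ for $-20L\leq k\leq-1$, and $x_0\neq\tilde x_0$. Put $\Delta=|x|^2-|\tilde x|^2$, and suppose that on $[-11L,0]$,
\[
|x|,\ |\tilde x|\leq e^{\sqrt L},\qquad|\Delta|,\ |\Delta'|\leq e^{-C_1\sqrt L}.
\]
Then both $x$ and $\tilde x$ have a turn at $0$.
\end{theorem}

\begin{proof}
Consider the real and imaginary parts of the numbers $u^*(a\pm b)/|u|$ with $u,a,b\in\A$. Let $M\geq1$ bound their magnitudes, let $\delta$ be their least nonzero magnitude, and take $\alpha$ from Theorem~\ref{thm:gap}. Put
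\[
\theta_1=\frac1{100|\A|},\qquad K_1=\lceil\alpha_1\sqrt L\rceil,\qquad K_2=\lceil\alpha\sqrt L\rceil.
\]
Choose first $\alpha_1\geq10\alpha$, and then $C_1$, so large that for all large $L$ we have $e^{-C_1\sqrt L}\leq\delta(\theta_1/6)^{K_1}$ and
\begin{equation}
\varepsilon\triangleq e^{-C_1\sqrt L}+6M2^{-K_1}e^{\sqrt L}<\min\left\{\delta^2,\ (100\pi)^{-2}\,120^{-2K_2}\right\}.
\label{eq:eps}
\end{equation}

Some $u\in\A$ occurs at least $2L/|\A|$ times among $x_{-11L},\ldots,x_{-9L}$. Rotate both waveforms so that $u>0$, and write
\[
x-\tilde x=d_1+id_2,\qquad x+\tilde x=e_1+ie_2,
\]
where $d_1,d_2,e_1,e_2\in V_m$ are real on $\mathbb{R}$. Their nonzero samples have magnitude in $[\delta,M]$, and $\Delta=d_1e_1+d_2e_2$.

We first show that $d_1$ is small. At each of the above occurrences $k$ of $u$, we have $\Delta'(k)=2u\,d_1'(k)=\pm2uF_{d_1}(k)$. Hence $|F_{d_1}(k)|\leq(\theta_1/6)^{K_1}$. For large $L$ we can select $K_1$ of these integers with mutual distances at least $L/(|\A|K_1)$.

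Let $\tau=-10L$, and let $r$ be the smaller of $100L$ and the distance from $\tau$ to $\{k\in\mathbb{Z}:d_1(k)\neq0\}$. Then $10L\leq r\leq100L$, and Theorem~\ref{thm:gap} applies to $d_1$ with $\theta_1$ and $K_1$. Part (b) forces $r=100L$. In particular $d_1(0)=0$, so $d_2(0)\neq0$. Part (a) gives $|d_1|\leq3M2^{-K_1}$ on $[-L,0]$, and therefore
\begin{equation}
|d_2(t)e_2(t)|\leq\varepsilon\qquad(-L\leq t\leq0).
\label{eq:product}
\end{equation}
As $\varepsilon<\delta^2$, we get $e_2(0)=0$. Thus $\Im x_0=-\Im\tilde x_0\neq0$.

It remains to show that $x_{-L},\ldots,x_{-1}$ are real. Otherwise, let $j\in\{1,\ldots,L\}$ be least such that $x_{-j}$ is not real. Now take $\tau=-j/2$, $r=j/2$ and $I=[\tau-r/10,\tau+r/10]$. Both $d_2$ and $e_2$ vanish at the integers in $(-j,0)$, while $|d_2(0)|\geq\delta$ and $|e_2(-j)|\geq\delta$.

By Theorem~\ref{thm:gap}(b) with $\theta=1/20$, the set $\{t\in I:|F_{d_2}(t)|\leq120^{-K_2}\}$ does not contain $K_2$ points at mutual distances at least $r/(20K_2)$. It is therefore covered by fewer than $K_2$ intervals of that length, and its measure is less than $|I|/4$. The same holds for $e_2$. The points of $I$ within $1/200$ of an integer have measure at most $(|I|+2)/100<|I|/4$, because $|I|\geq1/10$. At a point of $I$ outside these three sets,
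\[
|d_2(t)e_2(t)|=\frac{\sin^2\pi t}{\pi^2}\,|F_{d_2}(t)F_{e_2}(t)|\geq(100\pi)^{-2}\,120^{-2K_2}.
\]
This contradicts (\ref{eq:eps}) and (\ref{eq:product}).
\end{proof}

\section{On Local Blaschke Products}
\label{sec:blaschke}

The SLD receiver sees $s$ with unlimited precision. A converse therefore needs received waveforms whose intensities are exactly equal. We obtain them by reflecting all the zeros in certain squares.

Let $R\geq10$ with $R-1/4\in\mathbb{Z}$, let $D\geq8R$ be an integer, and let $n\geq D$. The \emph{sites} are the indices $0\leq j<J\triangleq\lfloor n/D\rfloor$. For each site, let
\[
Q_j=\{t\in\mathbb{C}:|\Re t-jD|<R,\ |\Im t|<R\}.
\]
Let $\Gamma_j$ be the positively oriented boundary of $Q_j$, and let $\Gamma_j^+$ be the set of points within $1/100$ of $\Gamma_j$. The identity $|\cot(a+ib)|^2=(\cosh2b+\cos2a)/(\cosh2b-\cos2a)$ gives
\begin{equation}
2.9\leq|\pi\cot\pi t|\leq3.4\qquad(t\in\Gamma_j^+).
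\label{eq:cot}
\end{equation}

Let $S$ be a set of sites, and suppose that $y\in V_m$ has no zero on $\Gamma_j$ for $j\in S$. Define
\[
B_j(t)=\prod_{z\in Q_j:\ y(z)=0}\frac{\sin(\pi(t-z^*)/n)}{\sin(\pi(t-z)/n)},\qquad T_Sy=y\prod_{j\in S}B_j,
\]
where zeros are counted with multiplicity. Each $B_j$ is a quotient of finite Blaschke products in $e^{i2\pi t/n}$. It has modulus one on $\mathbb{R}$ and is bounded as $|\Im t|\to\infty$. As $T_Sy$ is entire and $n$-periodic, it belongs to $V_m$, and it has the same intensity as $y$.

For $g\in V_m$, let $g^S\in V_m$ be obtained by conjugating the samples whose indices lie, modulo $n$, in $\bigcup_{j\in S}Q_j$. We will compare $T_Sy$ with $y^S$. Call $y$ \emph{nearly real} at $j$ if
\[
1\leq|F_y|\leq5\quad\text{and}\quad|F_y^\#-F_y|\leq1/2\qquad\text{on }\Gamma_j^+.
\]
In that case the principal logarithm $\varphi_j\triangleq\log(y^\#/y)$ is analytic on $\Gamma_j^+$, and $|\varphi_j|\leq2|F_y^\#-F_y|$. Put
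\[
\beta_j(t)\triangleq\frac1{2\pi}\oint_{\Gamma_j}\varphi_j(\zeta)\,\kappa(\zeta-t)\,d\zeta,\qquad\beta_S\triangleq\sum_{j\in S}\beta_j,\qquad\|\beta_S\|^2\triangleq\sum_{k=0}^{n-1}|\beta_S(k)|^2.
\]

\begin{theorem}
\label{thm:reflect}
Let $y$ be nearly real at every $j\in S$. Then $\beta_j(k)$ is real for all $j\in S$ and $k\in\mathbb{Z}$, and
\begin{align}
(T_Sy)_k&=y^S_k\,e^{i\beta_S(k)},\label{eq:samples}\\
\|\beta_j\|&\leq C\oint_{\Gamma_j}|\varphi_j(\zeta)|\,(1+|\Im\zeta|)^{-1/2}\,|d\zeta|,\label{eq:beta1}\\
\|\beta_S\|^2&\leq CR\sum_{j\in S}\oint_{\Gamma_j}|\varphi_j(\zeta)|^2\,|d\zeta|.\label{eq:beta2}
\end{align}
\end{theorem}

\begin{proof}
The zeros of $y^\#$ in $Q_j$ are the conjugates of those of $y$. For $h$ analytic on the closure of $Q_j$, the residue theorem and integration by parts give
\begin{equation}
\sum_{z\in Q_j:\ y(z)=0}\big(h(z^*)-h(z)\big)=\frac1{2\pi i}\oint_{\Gamma_j}h\varphi_j'\,d\zeta=-\frac1{2\pi i}\oint_{\Gamma_j}h'\varphi_j\,d\zeta.
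\label{eq:zeros}
\end{equation}
If $t$ lies outside the closure of $Q_j+n\mathbb{Z}$, take $h(\zeta)=\log\sin(\pi(t-\zeta)/n)$. This yields $B_j(t)=e^{i\beta_j(t)}$.

If $t\in Q_j$ is close to $\Gamma_j$, apply the same argument to a slightly smaller square that excludes $t$. Moving the contour back to $\Gamma_j$ crosses the pole $\zeta=t$, so $e^{i\beta_j(t)}=B_j(t)e^{-\varphi_j(t)}$. Hence $yB_j=y^\#e^{i\beta_j}$ there, and throughout $Q_j$ by analytic continuation. These two identities prove (\ref{eq:samples}). Since $|B_j|=1$ and $|y^\#|=|y|$ on $\mathbb{R}$, they also show, by continuity, that $\beta_j(k)$ is real.

For $\zeta\in\Gamma_j$, (\ref{eq:kernels}) gives
\begin{equation}
\sum_{k=0}^{n-1}|\kappa(\zeta-k)|^2\leq\frac{C}{1+|\Im\zeta|}.
\label{eq:row}
\end{equation}
Minkowski's inequality then gives (\ref{eq:beta1}).

For $\zeta\in\Gamma_0$, the circulant matrix $(\kappa(\zeta+l-k))_{k,l}$ has eigenvalues
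\[
\sum_{l=0}^{n-1}\kappa(\zeta+l)e^{-i2\pi l\nu/n}=
\begin{cases}
\pi\cot\pi\zeta,&\nu=0,\\
\pi e^{i\pi\zeta(2\nu/n-1)}/\sin\pi\zeta,&0<\nu<n.
\end{cases}
\]
Indeed, both sides are $n$-periodic in $\zeta$ and have the same poles, residues and limits at $\pm i\infty$. The eigenvalues are bounded by an absolute constant on $\Gamma_0$. Consequently
\[
\|\beta_S\|\leq C\oint_{\Gamma_0}\Big(\sum_{j\in S}|\varphi_j(\zeta+jD)|^2\Big)^{1/2}|d\zeta|,
\]
and the Cauchy--Schwarz inequality gives (\ref{eq:beta2}).
\end{proof}

The next theorem controls the effect of $T_S$ on volume. Below, $dy$ denotes Lebesgue measure on $V_m$.

\begin{theorem}
\label{thm:jacobian}
There is a positive function $\mathcal{J}_S$, defined almost everywhere on $V_m$, such that
\begin{equation}
\int f(T_Sy)\,\mathcal{J}_S(y)\,dy=\int f(y)\,dy
\label{eq:change}
\end{equation}
for all measurable $f\geq0$. For almost every $y$ that is nearly real at all $j\in S$,
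\begin{equation}
|\log\mathcal{J}_S(y)|\leq CR\sum_{j\in S}\oint_{\Gamma_j}|\varphi_j(\zeta)|\,|d\zeta|.
\label{eq:jacobian}
\end{equation}
\end{theorem}

\begin{proof}
Almost every $y$ has the form $\gamma\prod_{\nu=1}^{2m}\sin(\pi(t-z_\nu)/n)$ with $-D/2\leq\Re z_\nu<n-D/2$, uniquely up to the order of the zeros. Put $\omega=e^{i2\pi t/n}$ and $\omega_\nu=e^{i2\pi z_\nu/n}$. Then $\omega^my=a\prod_\nu(\omega-\omega_\nu)$, where $|a|=4^{-m}|\gamma|\prod_\nu|\omega_\nu|^{-1/2}$.

The map from $a$ and the $\omega_\nu$ to the coefficients of this polynomial has the classical real Jacobian $|a|^{4m}\prod_{\mu<\nu}|\omega_\mu-\omega_\nu|^2$. Also, $|\omega_\mu-\omega_\nu|^2=4|\omega_\mu\omega_\nu|\,|\sin(\pi(z_\mu-z_\nu)/n)|^2$. On passing to the variables $\gamma$ and $z_\nu$, the total exponent of $|\omega_\nu|$ is $-2m+(2m-1)-1+2=0$. Thus $dy$ is a constant multiple of
\[
|\gamma|^{4m}\prod_{\mu<\nu}|\sin(\pi(z_\mu-z_\nu)/n)|^2\ d^2\gamma\prod_\nu d^2z_\nu.
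\]

Let $\mathcal{Z}$ be the set of zeros in $\bigcup_{j\in S}Q_j$. The map $T_S$ conjugates these zeros and fixes the other parameters, so it preserves $d^2\gamma\prod_\nu d^2z_\nu$. Hence (\ref{eq:change}) holds with
\[
\mathcal{J}_S(y)=\prod_{z\in\mathcal{Z}}\left|\frac{y_{\rm o}(z^*)}{y_{\rm o}(z)}\right|^2,\qquad y_{\rm o}(t)\triangleq\frac{y(t)}{\prod_{z\in\mathcal{Z}}\sin(\pi(t-z)/n)}.
\]

Suppose that $y$ is nearly real at all $j\in S$. By Cauchy's estimate and (\ref{eq:cot}), $y'/y=F_y'/F_y+\pi\cot\pi t$ is $O(1)$ on $\Gamma_j$. So the number $N_j$ of zeros in $Q_j$ is $O(R)$. The function $y_{\rm o}$ has no zero in the closure of $Q_j$, and we apply (\ref{eq:zeros}) to
\[
h(t)=\log y_{\rm o}(t)+t\sum_{l\in S\setminus\{j\}}N_l\,\kappa(jD-lD).
\]
The coefficient of $t$ is real, so $\Re(h(z^*)-h(z))=\log|y_{\rm o}(z^*)/y_{\rm o}(z)|$. On $\Gamma_j$,
\[
h'(\zeta)=\frac{y'(\zeta)}{y(\zeta)}-\sum_{z\in\mathcal{Z}\cap Q_j}\kappa(\zeta-z)-\sum_{l\in S\setminus\{j\}}\ \sum_{z\in\mathcal{Z}\cap Q_l}\big(\kappa(\zeta-z)-\kappa(jD-lD)\big).
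\]
The first sum is $O(R)$, because $\Gamma_j^+$ contains no zero. By (\ref{eq:kernels}), the double sum has magnitude at most $CR^2\sum_{l\neq j}\operatorname{dist}(jD-lD,n\mathbb{Z})^{-2}=O(1)$. Thus $|h'|\leq CR$ on $\Gamma_j$. Summing over $j\in S$ proves (\ref{eq:jacobian}).
\end{proof}

We now construct symbol sequences to which these theorems apply. Multiplying $x$ and $y$ by $(1-i)/2$ changes $\sigma$ only by a constant factor. We may therefore \emph{normalize} a square QAM to be
\[
\A=\left\{\frac{a+b}2+i\,\frac{b-a}2\ :\ a,b\in\mathcal{B}\right\}.
\]
This set contains $\pm1$ and $\pm i$, and it is closed under conjugation. We say that $x\in\A^n$ has a \emph{$\sigma$-island} at $j$ if $x_k$ is not real for some integer $k\in Q_j$, and
\[
2\leq|F_x|\leq4\quad\text{and}\quad|F_x^\#-F_x|\leq3\sigma\qquad\text{on }\Gamma_j^+.
\]

\begin{theorem}
\label{thm:island}
Let $\A$ be a normalized square QAM. For every sufficiently small $\sigma$, one can choose $R$ and an odd $D$ as above, with
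\[
\log^2(1/\sigma)\leq R\leq D/8\leq C\log^2(1/\sigma),
\]
so that the following holds. For every odd $n\geq D$ and every site $j$, a uniformly distributed $x\in\A^n$ has a $\sigma$-island at $j$ with probability at least $e^{-CR}$.
\end{theorem}

\begin{proof}
By cyclic symmetry, take $j=0$. We use the following standard covering estimate~\cite{kt}. The functions that are analytic and bounded by one on the unit disk can be split into at most $\mathcal{N}=e^{C\log^2(1/\sigma)}$ classes, so that two functions in one class differ by at most $\sigma$ on the disk of radius $1/2$. To see this, quantize the first $\lceil\log_2(8/\sigma)\rceil$ Taylor coefficients into cells of diameter $\sigma/4$.

Choose an integer $\ell$ with $2^\ell>\mathcal{N}$ and $\log^2(1/\sigma)\leq\ell\leq C\log^2(1/\sigma)$. There are at least $2^\ell$ subsets $E\subset\{-\ell,\ldots,\ell-1\}$ of size $\ell$. For each of them, $\sum_{k\in E}1/(t-k)$ is an analytic function of $2\ell/t$, bounded by one on the unit disk. Two of these functions lie in one class. Their difference is
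\[
V(t)=\sum_{|k|\leq\ell}\frac{v_k}{t-k},\qquad v_k\in\{0,\pm1\},\quad v\neq0,\quad\sum_kv_k=0.
\]
It is bounded by $\sigma$ for $|t|\geq4\ell$ and vanishes at least to second order at infinity. By the maximum principle,
\begin{equation}
|V(t)|\leq\sigma\,(4\ell/|t|)^2\qquad(|t|\geq4\ell).
\label{eq:V}
\end{equation}

Let $\Lambda$ be a large integer depending only on $\A$. Put $R=40\ell+1/4$ and $N=\Lambda\ell$, and let $D$ be the least odd integer with $D\geq\Lambda N$. Extend $v$ by zero, and condition on the event
\[
(-1)^kx_k=1-|v_k|+iv_k\qquad(|k|\leq N),
\]
whose probability is $|\A|^{-2N-1}$. On this event some symbol in $Q_0$ is not real.

For $N<|k|\leq m$, write $x_k=(a_k+b_k)/2+i(b_k-a_k)/2$, where the $a_k$ and $b_k$ are independent and uniform on $\mathcal{B}$. Put $H_a(t)=\sum_{N<|k|\leq m}(-1)^ka_k\chi(t-k)$, and define $H_b$ likewise. By (\ref{eq:F}),
\begin{equation}
F_x(t)=\sum_{|k|\leq N}(1-|v_k|)\chi(t-k)+\frac{H_a(t)+H_b(t)}2
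+i\left(\sum_{l\in\mathbb{Z}}(-1)^lV(t-ln)+\frac{H_b(t)-H_a(t)}2\right).
\label{eq:split}
\end{equation}

Let $t\in\Gamma_0^+$, so that $40\ell\leq|t|\leq2R$. We have $\chi(u)-1/u=O(|u|/n^2)$ for $|u|\leq n/2$, and
\[
\sum_{|k|\leq N}\frac1{t-k}=\pi\cot\pi t+O(1/\Lambda),\qquad\sum_k\frac{|v_k|}{|t-k|}\leq0.06.
\]
For large $\Lambda$, the first sum in (\ref{eq:split}) is therefore within $0.2$ of $\pi\cot\pi t$. By (\ref{eq:V}), the sum over $l$ has magnitude at most $\sigma$.

By (\ref{eq:kernels}), $\E|H_a(0)|^2\leq C/N$, and $|H_a'|\leq C/N$ on $|t|\leq4R$. For large $\Lambda$, Chebyshev's inequality shows that, with probability at least $1/2$, $|H_a|\leq0.2$ on this disk. Apply the covering estimate to this disk. Since $H_a$ and $H_b$ are independent and identically distributed, the Cauchy--Schwarz inequality shows that, with probability at least $1/(4\mathcal{N})$, both are bounded by $0.2$ and lie in one class. In that case $|H_a-H_b|\leq\sigma$ on $|t|\leq2R$.

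On this event, (\ref{eq:split}) gives $|F_x-\pi\cot\pi t|\leq0.5$ and $|F_x^\#-F_x|\leq3\sigma$ on $\Gamma_0^+$. By (\ref{eq:cot}), $x$ has a $\sigma$-island. The total probability is at least $|\A|^{-2N-1}/(4\mathcal{N})\geq e^{-CR}$.
\end{proof}

\section{Capacity Loss Relative to Coherent Detection}
\label{sec:capacity}

We can now state the main results.

\begin{theorem}
\label{thm:upper}
Let $\A\subset\mathbb{C}\setminus\{0\}$ be any constellation, and let $\sigma$ be sufficiently small in terms of $\A$.
\begin{enumerate}
\item[(a)] $\mathcal{L}(\sigma)\leq C/\log^2(1/\sigma)$.
\item[(b)] For the Gaussian channel and all $m\geq m_0(\A,\sigma)$,
\[
C_{\rm coh}-C_{\rm sld}\leq\log|\A|-C_{\rm sld}\leq e^{-c\log^2(1/\sigma)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=\lfloor c\log^2(1/\sigma)\rfloor$, with $c$ so small that $6e^{\sqrt L}\sqrt\sigma\leq e^{-C_1\sqrt L}$. Assume $n>20L$. For $g\in V_m$, put
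\begin{equation}
U_k(g)\triangleq\sup_{[k-11L,\,k]}(|g|+|g'|)\leq\int_{k-11L}^k(|g|+2|g'|+|g''|)\,dt.
\label{eq:sobolev}
\end{equation}
Call $(x,y)$ \emph{exceptional} at $k$ if $U_k(x)>e^{\sqrt L}$ or $U_k(w)>\sqrt\sigma$, and let $p_k$ be the probability of this event.

Fix $k$ with $20L\leq k<n$. Let $\xi=0$ if $x$ has a turn at $k$, and let $\xi=x_k$ otherwise. Let $(\tilde x,\tilde y)$ be a conditionally independent copy of $(x,y)$ given $(x_0,\ldots,x_{k-1},s)$, and define $\tilde\xi$ accordingly.

Suppose that neither pair is exceptional at $k$. On $[k-11L,k]$, the function $|y|^2-|x|^2$ and its derivative then have magnitude at most
\[
2U_k(x)U_k(w)+U_k(w)^2\leq3e^{\sqrt L}\sqrt\sigma.
\]
The same holds for the copy, and $|y|^2=|\tilde y|^2$. By Theorem~\ref{thm:turn}, either $x_k=\tilde x_k$ or both words have a turn at $k$. In either case $\xi=\tilde\xi$. Thus $\Pr(\xi\neq\tilde\xi)\leq2p_k$, and data processing and Fano's inequality give
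\[
H(\xi\mid x_0,\ldots,x_{k-1},s)\leq H(\xi\mid\tilde\xi)\leq C\sqrt{p_k}.
\]
Also, $H(x_k\mid\xi)\leq\Pr(\text{turn at }k)\log|\A|$. By the chain rule,
\begin{equation}
H(x\mid s)\leq CL+C\sum_{k=20L}^{n-1}\left(\Pr(\text{turn at }k)+\sqrt{p_k}\right).
\label{eq:chain}
\end{equation}

For (a), observe that a turn at $k$ makes $x_{k-1}$ and $x_k$ linearly independent over $\mathbb{R}$, since $0\notin\A$. Turns are therefore at least $L$ apart, and their probabilities in (\ref{eq:chain}) sum to at most $n/L$. By (\ref{eq:sobolev}) and (\ref{eq:parseval}), $\sum_kU_k(g)^2\leq CL^2\|g\|^2$. Markov's inequality gives
\[
\sum_kp_k\leq CnL^2\big(e^{-2\sqrt L}+\sigma\big).
\]
Hence $\sum_k\sqrt{p_k}\leq Cn/L$ by the Cauchy--Schwarz inequality. It follows that
\[
I(x;y)-I(x;s)\leq H(x\mid s)\leq CL+Cn/L,
\]
which proves (a).

For (b), let the symbols be independent and uniform. For real $t$ and $j\in\{0,1,2\}$, (\ref{eq:parseval}) gives $\sum_k|\psi^{(j)}(t-k)|^2\leq\pi^{2j}$. Moreover, $\E x(t)$ is constant. By Hoeffding's inequality, $(\E|x^{(j)}(t)|^L)^{1/L}\leq C\sqrt L$, and the Gaussian waveform $w/\sigma$ satisfies the same bound. By (\ref{eq:sobolev}) and Minkowski's inequality,
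\[
\big(\E\,U_k(g)^L\big)^{1/L}\leq CL^{3/2}\qquad\text{for }g=x\text{ and }g=w/\sigma.
\]
Markov's inequality now gives $p_k\leq2e^{-L}$.

If $\A$ lies on one line through the origin, there are no turns. Otherwise, a turn at $k$ has probability at most $(1-1/|\A|)^{L-1}$. Thus (\ref{eq:chain}) gives $H(x\mid s)/n\leq CL/n+Ce^{-cL}$, which proves (b).
\end{proof}

For square QAM, both bounds are sharp up to the values of the constants.

\begin{theorem}
\label{thm:lower}
Let $\A$ be a square QAM, and let $\sigma$ be sufficiently small in terms of $\A$.
\begin{enumerate}
\item[(a)] $\mathcal{L}(\sigma)\geq c/\log^2(1/\sigma)$.
\item[(b)] For the Gaussian channel and all $m\geq C\log^2(1/\sigma)$,
\[
C_{\rm coh}-C_{\rm sld}\geq e^{-C\log^2(1/\sigma)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Normalize $\A$. Theorem~\ref{thm:island}, with $\sigma^2$ in place of $\sigma$, provides a word of length $D$ with a $\sigma^2$-island at $0$. Repeat it $J$ times, with $J$ odd, to obtain $g\in\A^n$ with $n=JD$. Repetition does not change the interpolating entire function, so $g$ has a $\sigma^2$-island at every site. In particular, $g$ is nearly real at every site, with $|\varphi_j|\leq6\sigma^2$.

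Let $S$ be a uniformly distributed set of sites, and put $x=g^S$ and $y=T_Sg$. By (\ref{eq:samples}) and (\ref{eq:beta2}),
\[
\|y-x\|^2\leq C\|\beta_S\|^2\leq CR^2\sigma^4|S|\leq n\sigma^2.
\]
The intensity does not depend on $S$, so $I(x;s)=0$.

Each square contains a non-real symbol, so $x$ determines $S$. The displayed estimate with $S=\{j\}$ also shows that $T_{\{j\}}g\neq g$, since $\|g^{\{j\}}-g\|\geq2$. The zeros of $g$ in $Q_j$ are therefore not symmetric about the real axis, and $y$ determines $S$ as well. Hence $I(x;y)/n=(\log2)/D\geq c/\log^2(1/\sigma)$ for every odd $J$.
\end{proof}

\begin{proof}[Proof of (b)]
Normalize $\A$, take $R$ and $D$ from Theorem~\ref{thm:island}, and let $n\geq D$. Put $\eta=e^{-C_2R}$, with $C_2$ to be chosen. An input with $H(x)<n(\log|\A|-\eta)$ has $I(x;s)/n<\log|\A|-\eta$. We therefore fix an arbitrary input with $H(x)\geq n(\log|\A|-\eta)$.

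Call a site $j$ \emph{good} for $(x,y)$ if some $x_k$ with $k\in Q_j$ is not real, $y$ is nearly real at $j$, and
\begin{equation}
\oint_{\Gamma_j}|\varphi_j|^2|d\zeta|+\|\beta_j\|^2+|\lambda_j|+\sum_{k\in Q_j}|w_k|^2\leq C_3R\sigma^2,
\label{eq:good}
\end{equation}
where $\lambda_j\triangleq\sum_{k=0}^{n-1}\beta_j(k)\Im(x_k^*w_k)$ and $C_3$ is chosen below. Let $G=G(x,y)$ be the set of good sites.

\emph{Step 1: There are many good sites.}
Let $\widehat Q_j$ be the square concentric with $Q_j$ of half-side $R+1$. The mean-value inequality for $F_g$ on disks of radius $1/10$ gives
\begin{equation}
\sup_{\Gamma_j^+}|F_g|^2\leq C\iint_{\widehat Q_j}e^{-2\pi|h|}\,|g(t+ih)|^2\,dt\,dh\qquad(g\in V_m).
\label{eq:sup}
\end{equation}
By (\ref{eq:parseval}), the sum of these suprema over all sites is at most $CR\|g\|^2$.

Marton's inequality~\cite{marton} states that a distribution on $\A^n$ whose relative entropy with respect to a product distribution is at most $n\eta$ can be coupled to that distribution with expected Hamming distance at most $n\sqrt\eta$. Couple $x$ in this way to a uniform $\tilde x\in\A^n$, independently of $w$. Call $j$ \emph{retained} if $\tilde x$ has a $\sigma$-island at $j$, the two words agree in $Q_j$, and $|F_{x-\tilde x}|\leq\sigma$ on $\Gamma_j^+$. By Theorem~\ref{thm:island} and (\ref{eq:sup}), the expected number of retained sites is at least
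\[
Je^{-CR}-CR\sigma^{-2}n\sqrt\eta.
\]
We have $J\geq n/(2D)$ and $\sigma^{-2}\leq e^R$. We fix $C_2$ so large that the second term is at most half of the first.

Condition on $(x,\tilde x)$, and let $j$ be retained. On $\Gamma_j^+$ we have $2-\sigma\leq|F_x|\leq4+\sigma$ and $|F_x^\#-F_x|\leq5\sigma$. Since $\E|w(\zeta)|^2\leq\sigma^2e^{2\pi|\Im\zeta|}$, (\ref{eq:sup}) gives $\E\sup_{\Gamma_j^+}|F_w|^2\leq CR\sigma^2$. With probability at least $3/4$, therefore, $|F_w|\leq0.1$ on $\Gamma_j^+$. In that case $y$ is nearly real at $j$, and
\[
|\varphi_j|\leq\Psi\triangleq10\sigma+2|F_w|+2|F_w^\#|.
\]
Moreover,
\[
\lambda_j=\frac1{2\pi}\oint_{\Gamma_j}\varphi_jW\,d\zeta,\qquad W(\zeta)\triangleq\sum_{k=0}^{n-1}\Im(x_k^*w_k)\,\kappa(\zeta-k).
\]
By (\ref{eq:beta1}), the left side of (\ref{eq:good}) is then at most
\[
C\oint_{\Gamma_j}(\Psi^2+|W|^2)\,|d\zeta|+C\left(\oint_{\Gamma_j}\frac{\Psi\,|d\zeta|}{(1+|\Im\zeta|)^{1/2}}\right)^2+\sum_{k\in Q_j}|w_k|^2.
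\]
At each point of $\Gamma_j$ we have $\E\Psi^2\leq C\sigma^2$, and $\E|W|^2\leq C\sigma^2$ by (\ref{eq:row}). Also, $\oint_{\Gamma_j}(1+|\Im\zeta|)^{-1/2}|d\zeta|\leq C\sqrt R$. By Minkowski's inequality, the last display has expectation at most $CR\sigma^2$. For a large enough $C_3$, Markov's inequality shows that $j$ is good with conditional probability at least $1/2$. Thus
\begin{equation}
\E|G|\geq ne^{-CR}.
\label{eq:many}
\end{equation}

\emph{Step 2: Good sites give competing explanations of $s$.}
Let $p(y\mid x)$ be the Gaussian channel density, and define
\[
Z(x,y)\triangleq\sum_{S\subseteq G}Z_S,\qquad Z_S\triangleq\frac{p(T_Sy\mid x^S)\,\mathcal{J}_S(y)}{p(y\mid x)}.
\]
Fix $S\subseteq G$ and write $\beta=\beta_S(k)$. By (\ref{eq:samples}),
\[
|(T_Sy)_k-x_k^S|^2-|w_k|^2=|x_k|^2|e^{i\beta}-1|^2+2\Re\big((x_k^S)^*w_k^S(1-e^{i\beta})\big).
\]
Write $1-e^{i\beta}=-i\beta+\rho$, where $|\rho|\leq\min(\beta^2/2,2|\beta|)$. The term $-i\beta$ contributes $2\beta\Im(x_k^*w_k)$ outside the selected squares. Inside them it contributes the negative of this quantity, which differs from it by at most $C(\beta^2+|w_k|^2)$. The term $\rho$ contributes at most $C\beta^2$ if $|w_k|\leq1$, and at most $C(\beta^2+|w_k|^2)$ otherwise.

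Put $\Omega=\sum_k|w_k|^2\,\mathbf{1}\{|w_k|>1\}$. Summing over $k$ and using (\ref{eq:good}), we obtain
\[
\|T_Sy-x^S\|^2-\|w\|^2\leq CR\sigma^2|S|+C\|\beta_S\|^2+C\Omega.
\]
By (\ref{eq:jacobian}) and (\ref{eq:good}), $|\log\mathcal{J}_S(y)|\leq CR^2\sigma|S|\leq|S|$. Consequently,
\begin{equation}
\log Z_S\geq-CR|S|-C\sigma^{-2}\big(\|\beta_S\|^2+\Omega\big).
\label{eq:cost}
\end{equation}

Keeping $(x,y)$ fixed, let $S$ contain each good site independently with probability $\vartheta$. By (\ref{eq:good}) and (\ref{eq:beta2}),
\[
\E_S\|\beta_S\|^2\leq\vartheta\sum_{j\in G}\|\beta_j\|^2+\vartheta^2\|\beta_G\|^2\leq C(\vartheta R+\vartheta^2R^2)\sigma^2|G|.
\]
Jensen's inequality and (\ref{eq:cost}) give
\[
\log Z\geq H(S)+\E_S\log Z_S\geq\vartheta|G|\left(\log\frac1\vartheta-CR-C\vartheta R^2\right)-C\sigma^{-2}\Omega.
\]
Take $\vartheta=e^{-C_4R}$, with $C_4$ so large that the bracket is at least one. We have $\E\Omega=n(1+\sigma^2)e^{-1/\sigma^2}$, whereas $R=O(\log^2(1/\sigma))$. For small $\sigma$, (\ref{eq:many}) therefore yields
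\begin{equation}
\E\log Z\geq ne^{-CR}.
\label{eq:Z}
\end{equation}

\emph{Step 3: Competing explanations reduce the rate.}
Let $P_{\rm u}(x\mid s)$ be the posterior probability of $x$ under the uniform input. Mutual information is at most the average relative entropy between the conditional output distribution and any fixed distribution. Choosing the output distribution of the uniform input, we get
\begin{equation}
I(x;s)\leq n\log|\A|+\E\log P_{\rm u}(x\mid s),
\label{eq:dual}
\end{equation}
where the expectation is under the actual input.

Fix $x$, and let $S$ range over the sets of sites whose squares each contain a non-real symbol of $x$. The words $x^S$ are distinct elements of $\A^n$. Since $T_S$ preserves the intensity, (\ref{eq:change}) gives
\begin{align*}
\E\big[Z\,P_{\rm u}(x\mid s)\ \big|\ x\big]
&\leq\sum_S\int p(T_Sy\mid x^S)\,P_{\rm u}\big(x\ \big|\ |T_Sy|^2\big)\,\mathcal{J}_S(y)\,dy\\
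&\leq\sum_{\hat x\in\A^n}\int p(y\mid\hat x)\,P_{\rm u}\big(x\ \big|\ |y|^2\big)\,dy=1.
\end{align*}
The last equality holds because the posterior probability of $x$ has mean $|\A|^{-n}$ under the uniform input. By Jensen's inequality, $\E\log P_{\rm u}(x\mid s)\leq-\E\log Z$. Together with (\ref{eq:Z}), (\ref{eq:dual}) and the case of low input entropy, this proves
\[
C_{\rm sld}\leq\log|\A|-e^{-CR}.
\]

Finally, symbol-by-symbol decisions and Fano's inequality give $C_{\rm coh}\geq\log|\A|-Ce^{-c/\sigma^2}$. Since $R=O(\log^2(1/\sigma))$, part (b) follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give (\ref{eq:main}) and $\mathcal{L}(\sigma)=\Theta(1/\log^2(1/\sigma))$ for every fixed square QAM.

\section{Discussion}
\label{sec:discussion}

The results are unchanged if the detector outputs any invertible function of $|y(t)|$. The rate in Theorem~\ref{thm:upper}(b) is also achieved when noise is added after the detector, as in~\cite{plabst,prinz}. Suppose that $s$ is observed in a real, zero-mean, stationary Gaussian noise $z$ of variance $\sigma^2$, occupying the same frequencies as $s$. One adds the event $U_k(z)>\sqrt\sigma$ to the exceptional event, and the proof goes through with different constants.

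Theorem~\ref{thm:lower} needs some hypothesis on the constellation. If the points of $\A$ have distinct magnitudes, the samples $s(k)$ alone give a gap of order $e^{-c/\sigma^2}$ or less on the Gaussian channel. The example in part (a) needs only a 4-QAM subset, so it applies to every constellation containing four points $\pm a,\pm ia$. Part (b) also uses the fact that the imaginary part of a normalized QAM symbol is a difference of two independent, identically distributed variables. We have not proved it for other constellations, such as 8-PSK.

Our constants depend on $\A$ and have not been optimized. The theorems give orders of decay rather than numerical estimates at moderate SNR, and they do not cover constellations that grow with the SNR. Whether $\log(C_{\rm coh}-C_{\rm sld})/\log^2(1/\sigma)$ converges, when first $m\to\infty$ and then $\sigma\to0$, remains open.

\end{document}
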